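# Wide Linear Networks Separate MAML from Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg, FedProx and Reptile train copies of a model on different tasks and average the weights. Followed by fine-tuning, they are a common substitute for MAML. Existing theory supports this: the methods have the same asymptotic risk on linear models, and both FedAvg and MAML recover a shared $k$-dimensional representation in linear networks of width $k$. We show that they behave very differently in randomly initialized two-layer linear networks wider than the input dimension $d$.

Suppose local training uses gradient flow, proximal steps of any size, or sufficiently small gradient steps. Then fine-tuning the averaged model needs $\Omega(d)$ samples, whatever the training data and the number of rounds. With flows or proximal steps and bounded client drift, $T$ rounds substantially amplify only $O(\log T)$ directions of the first layer. From the same initialization, MAML needs only $O(k)$ samples on a new task. So does local SGD with two steps per round and a fixed step size, although it fails with exact gradients. The lower bounds come from convex sets that gradient flow preserves and that averaging therefore cannot leave.

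## 1 Introduction

In meta-learning and personalized federated learning, many related tasks are used to find an initialization that can be fine-tuned on a new task with little data. MAML (Finn et al., 2017) optimizes the loss after adaptation directly. A cheaper approach is *weight averaging*: train a copy of the model on each task, average the copies, and repeat. FedAvg (McMahan et al., 2017), Reptile (Nichol et al., 2018) and their proximal versions (Zhou et al., 2019; Li et al., 2020) all take this form.

Does the cheaper approach lose anything? The evidence so far suggests that it does not. Nichol et al. (2018) and Jiang et al. (2019) show that the updates of the two families are built from the same leading terms. Cheng et al. (2023) prove that FedAvg with fine-tuning matches the asymptotic risk of MAML and of proximal personalization in linear regression. In two-layer linear networks, both FedAvg and MAML recover a subspace shared by the tasks (Collins et al., 2022a,b). These last results require the width to equal the dimension of the subspace, and the initialization to be correlated with it. Yüksel et al. (2024) ask whether model-agnostic methods still learn representations under overparameterization, and prove that a method adapting only the last layer does.

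We answer both questions for wide two-layer linear networks in which both layers are initialized at random and both are trained. Our contributions are as follows.

- We prove an $\Omega(d)$ lower bound on the fine-tuning sample complexity of *every* procedure made of gradient flows, proximal steps, small gradient steps and averaging. It holds for all training losses and all numbers of rounds, even when the tasks span one dimension. For FedAvg with exact gradients on a two-task instance, we remove the step size restriction.
- We show that $T$ rounds of flows or proximal steps with bounded client drift substantially amplify only $O(\log T)$ directions of the first layer, and that this is tight. As a result, even linear probing after FedProx needs $\Omega(d)$ samples until $T$ is exponential in $k$.
- We prove that MAML and first-order MAML reach sample complexity $O(k)$ in polynomially many rounds, for any task covariance of rank $k$. To our knowledge, this gives the first sample complexity separation between the outputs of MAML and of weight averaging.
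- We show that two steps of local SGD per round also succeed. Averaging can therefore learn the representation, but removing either the gradient noise or the discreteness of the steps destroys the guarantee.

**Paper organization.** Section 2 reviews earlier work and Section 3 gives the model. The lower bounds are in Section 4 and the upper bound is in Section 5. Section 6 outlines the arguments, and Section 7 discusses tightness. Full proofs are in the appendix.

## 2 Related Work

The closest results concern a shared subspace learned by a two-layer linear network. Saunshi et al. (2020) prove that Reptile with gradient flow learns a one-dimensional subspace when the last layer starts at zero. They observe that gradient flow conserves a difference of squares of two scalars, while interpolation makes one of them grow monotonically. Lemmas B.2 and B.3 develop this mechanism for unaligned matrices and arbitrary losses. We also use their sign-symmetric tasks.

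Collins et al. (2022a,b) analyze FedAvg and MAML at width $k$. Yüksel et al. (2024) treat first-order ANIL at widths between $k$ and $d$, with infinitely many tasks and isotropic task covariance. They note that adapting both layers makes the iterates much harder to analyze. Saunshi et al. (2021) show that a meta-objective without a validation split has bad near-minimizers, but they do not prove that training finds them. Our lower bounds apply to the iterates themselves. Ma and Obuchi (2026) study the averaging of heads in an unconstrained feature model.

The conservation law we use is classical (Saxe et al., 2014; Du et al., 2018; Marcotte et al., 2023). Its effect on feature learning along a single trajectory is studied by Kunin et al. (2024). Stochastic gradients are known to alter the conserved quantities, sometimes to the benefit of generalization (Ginsburg, 2020; Pesme et al., 2021). Our upper bound uses the entropy potential familiar from quadratic reparameterizations of mirror descent (Amid and Warmuth, 2020).

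## 3 Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(M)$ for the $j$-th largest singular value, and $\Pi_V$ for the orthogonal projection onto $V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.2 Task distribution

A task is a unit vector $\theta\in\mathbb R^d$. Its examples are $x\sim\mathcal N(0,I_d)$ and $y=\theta^\top x+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma_\xi^2)$ and $\sigma_\xi\le1$. For a predictor $\beta\in\mathbb R^d$ and a sample $(X,y)$ of size $n$, the population and empirical losses are
$$\ell_\theta(\beta)=\tfrac12\|\beta-\theta\|^2,\qquad \hat\ell(\beta)=\tfrac1{2n}\|X\beta-y\|^2 .$$

Tasks come from a distribution $\mu$ that is invariant under $\theta\mapsto-\theta$. The covariance $\Sigma=\mathbb E\,\theta\theta^\top$ has eigenvalues $s_1\ge\dots\ge s_d$, rank $k\le d/2$ and range $V$. We call $\mu$ *isotropic* if $\Sigma=\Pi_V/k$.

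### 3.3 Network and initialization

The network has width $p>d$, first layer $A\in\mathbb R^{p\times d}$ and head $w\in\mathbb R^p$. We write $U=[A\;\;w]$ and
$$\beta(U)=A^\top w,\qquad K=A^\top A,\qquad q=\|w\|^2,\qquad P=K+qI_d .$$
Gradient flow on $\ell(\beta(U))$ moves the predictor by $\dot\beta=-P\nabla\ell(\beta)$.

An initialization is *$(\kappa,\rho)$-conditioned* if $\kappa I\preceq U_0^\top U_0\preceq\rho\kappa I$, where $\kappa>0$. It is *orthogonal* if $U_0^\top U_0=\kappa I$, which is possible at every width $p>d$. Independent Gaussian entries of any common variance give $\rho=9$ with probability at least $1-2e^{-p/32}$ once $p\ge16(d+1)$, by (1) in Appendix A. Using different variances in the two layers multiplies $\rho$ by their ratio.

### 3.4 Adapting to a new task

*Fine-tuning* (FT) runs gradient flow on $\hat\ell(\beta(U))$ in both layers. *Linear probing* (LP) does the same with $A$ frozen.

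**Definition 3.1 (Sample complexity).** $n^{\rm FT}_\epsilon(U)$ is the least $n\ge1$ for which fine-tuning from $U$, with some stopping rule, returns $\hat\beta$ with $\|\hat\beta-\theta\|^2\le\epsilon$ with probability at least $3/4$. The probability is over $\theta\sim\mu$ and a sample of size $n$. We define $n^{\rm LP}_\epsilon(U)$ in the same way.

The lower bounds allow the stopping rule to know $\theta$. The upper bound stops at a fixed time.

## 4 Lower Bounds for Weight Averaging

### 4.1 Averaging procedures

A *move* from $U$ is one of the following, for any twice continuously differentiable $\ell:\mathbb R^d\to\mathbb R$ and any $\eta>0$.

- **Flow:** run gradient flow on $\ell(\beta(U))$, for a finite time or to convergence.
- **Prox:** go to a global minimizer of $U'\mapsto\ell(\beta(U'))+\|U'-U\|_F^2/(2\eta)$.
- **Step:** go to $U-\eta\nabla_U\,\ell(\beta(U))$.

In round $t$, an *averaging procedure* forms finitely many local models $U_{t,i}$, each by a finite sequence of moves from $U_t$. It then takes a convex combination $U_{t+1}=\sum_i\omega_{t,i}U_{t,i}$. A sequence may be empty, which covers the interpolation in Reptile. The losses and weights may change arbitrarily, which covers minibatches and partial participation.

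The *discretization budget* of a run counts only Step moves:
$$B=\sum_t\max_i\sum_{\text{Steps from }U_t\text{ to }U_{t,i}}\|\text{change of }A\text{ in that Step}\|_F^2 .$$

### 4.2 Lower bounds

**Theorem 4.1.** Run any averaging procedure from a $(\kappa,\rho)$-conditioned initialization, with $B\le\kappa/4$. For every $\mu$ and every $T$,
$$n^{\rm FT}_{1/10}(U_T)=\Omega(d/\rho).$$

**Remark.**

- The procedure may know $\mu$ and use unlimited data. The scale $\kappa$ and the distance traveled by the weights are unrestricted.
- FedProx has $B=0$ for every proximal parameter, as do Reptile and FedAvg with gradient flow.
- Local SGD with $\tau$ steps per round, and gradients of norm at most $G$ along the run, is covered whenever $\eta\le\sqrt\kappa/(2G\sqrt{T\tau})$.

The budget cannot be dropped in general, as Section 5 will show. With exact gradients, however, large steps do not help even on the simplest instance.

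**Theorem 4.2.** Let $\mu$ be uniform on $\{\pm\theta_0\}$ and let $U_0$ be orthogonal. In each round, let two clients run gradient descent on $\ell_{\theta_0}$ and $\ell_{-\theta_0}$ with a common schedule, and let the server move toward their mean. For all step sizes, numbers of local steps, server rates and $T$, we have $n^{\rm FT}_{1/10}(U_T)\ge d/50$.

We next ask what the first layer learns by itself. Say that a run has *drift at most $R$* if $\sum_i\omega_{t,i}\|A_{t,i}-A_t\|_F^2\le R$ in every round.

**Theorem 4.3.** Start from a $(\kappa,\rho)$-conditioned initialization. Suppose that each local model uses at most one move, a Flow or a Prox, and that the drift is at most $R$. Put $h=2R/\kappa$ and $\Gamma_T=3h+3\log(1+hT)$.

(a) For $1\le j<d$, we have $\sigma_{j+1}(A_T)^2\le\rho\kappa\exp(\Gamma_T/j)$.

(b) Let $\mu$ be isotropic with $k\ge4$, and let $\Gamma_T\le\lfloor k/4\rfloor$. Assume either that all moves are Prox moves, or that $U_0$ is orthogonal and all moves are Flows on losses $\ell_\theta$ with $\theta\in V$. Then
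$$n^{\rm LP}_{1/10}(U_T)=\Omega(d/\rho^4).$$

For $h,\rho=O(1)$, linear probing therefore gains at most a constant factor until $T=e^{\Omega(k)}$.

The drift condition is automatic for FedProx with full participation and fixed nonnegative losses. The average optimal value of the proximal problems cannot increase between rounds, because the mean minimizes the average squared distance to the local models. Hence $R$ is at most $2\eta$ times the initial average loss.

## 5 Upper Bound for MAML

### 5.1 Algorithms

Draw $\theta\sim\mu$ and a batch of $b\ge1$ examples, and let $U'=U-\eta\nabla_U\hat\ell(\beta(U))$. In the updates below, expectations are over the task and the examples.

- **MAML:** $U\leftarrow U-\frac\gamma2\nabla_U\,\mathbb E\,\ell_\theta(\beta(U'))$.
- **First-order MAML:** $U\leftarrow U-\gamma\,\mathbb E\,\nabla_{U'}\ell_\theta(\beta(U'))$.
- **Two-step local SGD:** $U\leftarrow\mathbb E\,[U'-\eta\nabla_{U'}\hat\ell_2(\beta(U'))]$, where $\hat\ell_2$ uses a fresh batch from the same task. Here we set $\gamma=\eta$.

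### 5.2 Upper bounds

Let $\mathrm{poly}$ denote a sufficiently large fixed polynomial in $d,b,\kappa,1/\kappa,1/s_k,1/\epsilon$.

**Theorem 5.1.** Let $\epsilon\in(0,1)$. Run any of the three algorithms from an orthogonal initialization of any width $p>d$. If $0<\gamma\le\eta\le1/\mathrm{poly}$ and $T\ge\mathrm{poly}\cdot\log(1/\eta)/(\gamma\eta)$, then
$$n^{\rm FT}_\epsilon(U_T)=O(k/\epsilon)\qquad\text{and}\qquad n^{\rm LP}_\epsilon(U_T)=O(k/\epsilon).$$

The task covariance is arbitrary, and one example per inner step is enough. Together with Theorem 4.1, this gives a gap of order $d/k$ on the same network, initialization, tasks and fine-tuning rule. The gap persists under Gaussian initialization and with finitely many tasks.

**Corollary 5.2.** Fix $\eta,\gamma,T$ as in Theorem 5.1. Let $U_0$ have independent $\mathcal N(0,\kappa/p)$ entries, and replace each expectation by an average over $N$ fresh tasks. With probability tending to one as $p,N\to\infty$, both $n^{\rm FT}_{2\epsilon}(U_T)$ and $n^{\rm LP}_{2\epsilon}(U_T)$ are $O(k/\epsilon)$.

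We do not quantify how large $p$ and $N$ must be in the corollary.

## 6 Proof Sketch

### 6.1 Weight averaging

**Step 1: convex invariants.** For $e\in\mathbb R^p$, gradient flow conserves $(w^\top e)^2-\|A^\top e\|^2$. Averaging does not. However, for $c>0$ the set
$$\Big\{U:\ w^\top e\ge\sqrt{c+\|A^\top e\|^2}\Big\}$$
is convex, so both operations preserve it. A proximal step is exactly the midpoint of $U$ and a point reachable by a flow, so it preserves the set too.

**Step 2: the head keeps up with the features.** A wide random network satisfies this inequality for a whole cone of vectors $e$. That forces $K\preceq5\rho qI$ at all times. The matrix $P=K+qI$ stays well conditioned, and fine-tuning on $n\ll d$ examples barely moves the predictor.

**Step 3: all features share one budget.** Averaging increases the positive eigenvalue $\nu$ of $ww^\top-AA^\top$. We show that the logarithmic growth of the leading negative eigenvalues, *summed over directions*, is at most three times the relative growth of $\nu$. Since $\nu$ grows at most linearly in $T$, the total is $O(\log T)$.

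### 6.2 MAML

All three algorithms reduce to
$$A\leftarrow A(I+\gamma H),\qquad w\leftarrow(1+\gamma\operatorname{tr}H)\,w,\qquad H=\eta\Sigma-\eta^2CP,$$
where $C$ is the second moment of a minibatch gradient. The head is multiplied by a trace, so it shares in the growth of every feature. It also shares in every decay. Sampling noise makes $C$ full rank, so $H$ is negative in all $d-k$ irrelevant directions. This drives both the irrelevant features and the head to zero.

## 7 Tightness of the Round Bound

The exponent in Theorem 4.3(a) has the correct order.

**Proposition 7.1.** Let $v_1,\dots,v_k$ be orthonormal, and let $U_0$ be orthogonal with $\kappa\ge1$. In each round, run a Flow to convergence on each of the $2k$ losses $\ell_{\pm v_j}$, and average uniformly. The drift is at most $1$, and
$$\sigma_k(A_T)^2\ge\kappa\Big(1+\frac{2T}{5\kappa^2}\Big)^{1/(2k)} .$$

For $\kappa=1$ and large $k$, amplifying all $k$ features by a constant factor thus takes $e^{\Theta(k)}$ rounds.

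## 8 Conclusions and Future Work

MAML and weight averaging are not interchangeable in wide linear networks. Exact local training followed by averaging stays inside a convex set from which fine-tuning needs $\Omega(d)$ samples. Noisy discrete steps can leave that set and reach $O(k)$. Several questions remain.

- *Fixed local datasets.* Gradient descent with large steps on small, reused datasets is covered by neither bound.
- *Quantitative robustness.* It would be useful to have polynomial bounds on $p$ and $N$ in Corollary 5.2.
- *Other architectures.* Our convex invariants use a scalar output and two linear layers. We do not know their analogues for multiple outputs or nonlinear networks.

## A Appendix Overview

Appendix B proves the lower bounds, Appendix C the upper bounds, and Appendix D Proposition 7.1. Besides Weyl's inequalities, we use two standard facts.

For a standard Gaussian matrix $G\in\mathbb R^{N\times n}$ with $N\ge n$, each of
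$$\sigma_n(G)\ge\sqrt N-\sqrt n-t,\qquad\sigma_1(G)\le\sqrt N+\sqrt n+t\tag{1}$$
holds with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

Horn's inequality states that $\prod_{i\le j}\sigma_i(MN)\le\prod_{i\le j}\sigma_i(M)\sigma_i(N)$ (Horn and Johnson, 1991).

## B Lower Bound Proofs

### B.1 The structure of a move

For $g\in\mathbb R^d$ and $v=(u,a)\in\mathbb R^d\times\mathbb R$, define
$$S(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}-I_d&0\\0&1\end{pmatrix},\qquad Q(v)=v^\top Jv=a^2-\|u\|^2 .$$
Then $-\nabla_U\ell(\beta(U))=US(-\nabla\ell)$ and $S(g)J+JS(g)=0$.

Let $\mathcal G$ be the identity component of the Lorentz group $\{L:LJL^\top=J\}$. It contains every $\exp S(g)$ and is closed under transposition. For $L\in\mathcal G$, the identities $LJL^\top=L^\top JL=J$ give
$$L=\begin{pmatrix}L_1&x\\u^\top&a\end{pmatrix},\quad a\ge1,\quad\|x\|^2=\|u\|^2=a^2-1,\quad L_1L_1^\top=I+xx^\top,\quad L_1^\top x=au.\tag{2}$$
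In particular, $L_1$ has singular values $a,1,\dots,1$. For $c>0$, the group preserves the convex set
$$\mathcal H_c=\{(u,a):a\ge\sqrt{c+\|u\|^2}\}$$
and acts transitively on its boundary.

Let $\Delta=UJU^\top=ww^\top-AA^\top$. Write $\nu$ for its largest eigenvalue, and $\lambda_1\ge\dots\ge\lambda_d\ge0$ for the $d$ largest eigenvalues of $-\Delta$. With $Z=U^\top U$, the nonzero eigenvalues of $\Delta$ are those of $Z^{1/2}JZ^{1/2}$. At a $(\kappa,\rho)$-conditioned point this matrix has the signature of $J$, and its singular values lie in $[\kappa,\rho\kappa]$. Hence at initialization
$$\nu,\lambda_1,\dots,\lambda_d\in[\kappa,\rho\kappa].\tag{3}$$

**Lemma B.1.** Suppose $Q(U^\top e)>0$ for some $e$. Then a Flow from $U$ ends at $UL$, and a Prox from $U$ ends at $\frac12(U+UL)$, for some $L\in\mathcal G$.

*Proof.* Along a Flow, $U(t)=UL(t)$, where $\dot L=LS(-\nabla\ell)$ and $L(0)=I$. The derivative of $LJL^\top$ vanishes, so $L(t)\in\mathcal G$.

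Suppose $U(t)$ converges. By transitivity, $U^\top e$ is a nonzero multiple of the last row of some $L_0\in\mathcal G$. Then the last row of $L_0L(t)$ is bounded. By (2), $L(t)$ is bounded, and we take $L$ to be a limit point.

Now let $U'$ be the result of a Prox. Put $g=-\eta\nabla\ell(\beta(U'))$ and $S=S(g)$. Stationarity gives $U=U'(I-S)$. We claim that $I-S\succeq0$.

- Suppose $U'$ has rank $d+1$. For a unit vector $f$, the reflected model $(I-2ff^\top)U'$ has the same predictor, so it is no closer to $U$. This says $f^\top U'(I-S)U'^\top f\ge0$. The claim follows because $U'^\top$ is onto.
- Otherwise, choose a unit $f$ with $U'^\top f=0$, so that also $U^\top f=0$. Replacing $U'$ by $U'+tfz^\top$ changes the proximal objective by $t^2z^\top(I-S)z/(2\eta)+o(t^2)$. The claim follows again.

The nonzero eigenvalues of $S$ are $\pm\|g\|$, so $\|g\|\le1$. If $\|g\|=1$, every $(u,a)$ in the range of $I-S$ satisfies $a=-g^\top u$, and hence $Q(u,a)\le0$. But $U^\top e$ lies in that range. Therefore $\|g\|<1$.

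For $g=0$, take $L=I$. Otherwise, comparing eigenvalues gives
$$(I-S)^{-1}=\tfrac12\big(I+\exp(cS)\big),\qquad c=\frac1{\|g\|}\log\frac{1+\|g\|}{1-\|g\|}.\qquad\square$$

### B.2 Fine-tuning

**Lemma B.2.** Under the hypotheses of Theorem 4.1, every model in the run satisfies $qI\preceq P\preceq6\rho qI$ and $q>0$. The same holds along any further Flow.

*Proof.* Let $e_0$ be a unit top eigenvector of the initial $\Delta$, with $w_0^\top e_0>0$. Fix a unit vector $f\perp e_0$, and put $\alpha=1/(2\sqrt\rho)$. For $e=e_0+tf$ with $|t|\le\alpha$, we have $\|e\|^2\le5/4$. By (3),
$$Q(U_0^\top e)\ge\kappa-\alpha^2\rho\kappa=3\kappa/4 .$$
So $w_0^\top e$ does not vanish on this segment, and $U_0^\top e\in\mathcal H_{3\kappa/4}$.

By Lemma B.1 and convexity, Flow, Prox and averaging all preserve the condition $U^\top e\in\mathcal H_c$.

A Step with $g=-\eta\nabla\ell$ changes $A$ by $wg^\top$, so it costs $\delta=q\|g\|^2$ of the budget. It maps $U^\top e=(u,a)\in\mathcal H_c$ to $(u+ag,\ a+g^\top u)$. Since $a^2\|g\|^2\le5\delta/4$, the value of $Q$ changes by
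$$(g^\top u)^2-a^2\|g\|^2\ge-5\delta/4 .$$
The new last coordinate is at least $a-a\|g\|\ge\sqrt c-\sqrt{5\delta/4}$. Thus if $c>5\delta/4$, the image lies in $\mathcal H_{c-5\delta/4}$. By induction, $U^\top e\in\mathcal H_{7\kappa/16}$ throughout.

In particular, $q>0$ and $w^\top(e_0\pm\alpha f)\ge\|A^\top(e_0\pm\alpha f)\|$. Adding the two inequalities and using the triangle inequality gives
$$\|w\|\ge w^\top e_0\ge\max\{\|A^\top e_0\|,\ \alpha\|A^\top f\|\}.$$
As $f$ was arbitrary, $\|A\|^2\le(1+\alpha^{-2})q\le5\rho q$. $\square$

*Proof of Theorem 4.1.* Let $1\le n\le d/(3840\rho)$. During fine-tuning put $r=y-X\beta$ and $z=X^\top r$, so that $\dot\beta=Pz/n$. By Lemma B.2, $\|Pz\|^2\le6\rho q\,z^\top Pz$ and $q\|z\|^2\le z^\top Pz$. Hence $z^\top Pz\ge\|Pz\|\|z\|/\sqrt{6\rho}$, and while $r\neq0$,
$$-\frac{d}{dt}\|r\|=\frac{z^\top Pz}{n\|r\|}\ge\frac{\sigma_n(X)}{\sqrt{6\rho}}\,\|\dot\beta\| .$$
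Integrating, at all times
$$\|\beta(t)-\beta(0)\|^2\le6\rho\,\|r(0)\|^2/\sigma_n(X)^2 .$$

Let $D=\|\theta-\beta(0)\|$. By the symmetry of $\mu$, we have $D\ge1$ with probability at least $1/2$. Condition on such a $\theta$. Then $\mathbb E\|r(0)\|^2\le2nD^2$. By Markov's inequality and (1), with probability at least $0.9$ we have both $\|r(0)\|^2\le40nD^2$ and $\sigma_n(X)\ge\sqrt d/2$.

On this event, $\|\beta(t)-\beta(0)\|^2\le960\rho nD^2/d\le D^2/4$. So with probability at least $0.45$, we have $\|\beta(t)-\theta\|^2\ge1/4$ for all $t$. $\square$

*Proof of Theorem 4.2.* Put $S_0=S(\theta_0)$ and $N(c,s)=I+(c-1)S_0^2+sS_0$. Then $\beta(U_0N(c,s))=2\kappa cs\,\theta_0$. At such a point both clients' gradients are multiples of $\theta_0$, and a Step with $g=t\theta_0$ maps $(c,s)$ to $(c+ts,\,s+tc)$. Starting from $s=0$, the two clients reach the same $c$ and opposite values of $s$. By induction, $U_T=U_0N(c,0)$ for some real $c$, and
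$$U_T^\top U_T=\kappa\big(I+(c^2-1)S_0^2\big).$$

All fine-tuning gradients lie in the row space $W$ of $X$. So at any time the model is $U_TL$, where $L\in\mathcal G$ has $x,u\in W$ in the notation of (2). Reading off the last column of the Gram matrix, and using $L_1^\top x=au$, gives
$$\beta=\underbrace{\kappa(c^2+1)\,au}_{\beta_1}+\underbrace{\kappa(c^2-1)(\theta_0^\top x)\,L_1^\top\theta_0}_{\beta_2}.$$

Let $\delta=\|\Pi_W\theta_0\|$. By (2), $\|\beta_2\|\le\delta\|\beta_1\|$. Since $\beta_1\in W$, it follows that $|\theta_0^\top\beta|\le2\delta\|\beta_1\|$ and $\|\beta\|\ge(1-\delta)\|\beta_1\|$. If $\delta\le1/5$, then
$$\|\beta\pm\theta_0\|^2\ge\|\beta\|^2-\|\beta\|+1\ge3/4 .$$
Finally, $\mathbb E\,\delta^2=n/d$. So for $n\le d/50$, the event $\delta\le1/5$ has probability at least $1/2$. $\square$

### B.3 Growth of the first layer

**Lemma B.3.** Let $U$ have $\nu>0$, let $L$ be a finitely supported random element of $\mathcal G$, and write $UL=[A_L\;\;w_L]$. The quantities $\nu^+,\lambda_i^+$ of $U^+=\mathbb E\,UL$ satisfy
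$$\nu\le\nu^+\le\nu+\mathbb E\|A_L-A\|_F^2,\qquad\prod_{i\le j}\lambda_i^+\le\exp\Big(3\,\frac{\nu^+-\nu}\nu\Big)\prod_{i\le j}\lambda_i\quad(1\le j\le d).$$

*Proof.* Every $UL$ has the same matrix $\Delta$. Therefore
$$\Delta^+\preceq\Delta+\mathbb E(A_L-\mathbb EA_L)(A_L-\mathbb EA_L)^\top,$$
which gives the upper bound on $\nu^+$.

Let $e$ be a unit top eigenvector of $\Delta$ with $w^\top e>0$. By transitivity, there is $L_0\in\mathcal G$ such that $F=UL_0=[F_1\;\;f]$ satisfies $F^\top e=(0,\sqrt\nu)$. The equation $\Delta e=\nu e$ then gives $f=\sqrt\nu\,e$. Hence $\Delta=\nu ee^\top-F_1F_1^\top$ with $F_1^\top e=0$, and $\lambda_i=\sigma_i(F_1)^2$.

Let $L',L''$ be independent copies of $L_0^{-1}L$. Let $\Lambda=L'(L'')^{-1}\in\mathcal G$ have blocks $\Lambda_1,x,u,a$ as in (2). Since $J(L'')^\top=(L'')^{-1}J$, we have $\Delta^+=FMF^\top$, where
$$M=(\mathbb EL')J(\mathbb EL')^\top=\mathbb E[\Lambda]J=\begin{pmatrix}-M_1&\bar x\\\bar x^\top&\chi\end{pmatrix},\qquad M_1=\mathbb E\Lambda_1,\quad\bar x=\mathbb Ex,\quad\chi=\mathbb Ea\ge1 .$$
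Testing against $e$ gives $\nu^+\ge\chi\nu\ge\nu$.

By its singular value decomposition, $\Lambda_1=O+(a-1)yz^\top$, with $O$ orthogonal and $y,z$ unit vectors. Its symmetric part is at most $I+\frac{a-1}2(yy^\top+zz^\top)$. As $M_1$ is symmetric, $M_1\preceq I+Y$ for some $Y\succeq0$ with $\operatorname{tr}Y=\chi-1$.

The function $\sqrt{a^2-1}$ is concave on $[1,\infty)$, so $\|\bar x\|^2\le\chi^2-1\le2\chi(\chi-1)$. Put $Y'=Y+\bar x\bar x^\top/\chi$. Then $\operatorname{tr}Y'\le3(\chi-1)$, and a Schur complement shows that $-M\preceq\operatorname{diag}(I+Y',0)$. Consequently
$$-\Delta^+\preceq F_1(I+Y')F_1^\top .$$
By Horn's inequality,
$$\prod_{i\le j}\lambda_i^+\le\det(I+Y')\prod_{i\le j}\lambda_i\le e^{3(\chi-1)}\prod_{i\le j}\lambda_i .$$
It remains to use $\chi\le\nu^+/\nu$. $\square$

*Proof of Theorem 4.3(a).* By Lemma B.1, each round has the form in Lemma B.3. A Prox client places half of its weight at $U_t$ and half at $2U_{t,i}-U_t$, so $\mathbb E\|A_L-A_t\|_F^2\le2R$. By induction, $\nu_t\ge\kappa$ and $\delta_t:=\nu_{t+1}-\nu_t\in[0,2R]$. Thus
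$$\sum_{t<T}\frac{\delta_t}{\nu_t}=\sum_{t<T}\frac{\delta_t}{\nu_{t+1}}+\sum_{t<T}\delta_t\Big(\frac1{\nu_t}-\frac1{\nu_{t+1}}\Big)\le\log\frac{\nu_T}{\nu_0}+\frac{2R}{\nu_0}\le\frac{\Gamma_T}3 .$$
With (3), at round $T$ we obtain
$$\prod_{i\le j}\lambda_i\le(\rho\kappa)^je^{\Gamma_T}.\tag{4}$$
Since $AA^\top=-\Delta+ww^\top$, Weyl's inequalities give $\sigma_{j+1}(A)^2\le\lambda_j\le\sigma_j(A)^2$. The claim follows because $\lambda_j^j\le\prod_{i\le j}\lambda_i$. $\square$

*Proof of Theorem 4.3(b).* Let $j_0=\lceil d/2\rceil$. We first show that
$$\sigma_{j_0}(A_T)^2\ge\kappa/(2\rho).\tag{5}$$

In the Prox case, $U_{t+1}=U_tN_t$, where $N_t$ is a convex combination of matrices $(I-S(g))^{-1}$ with $\|g\|<1$. These are positive definite, with determinant $(1-\|g\|^2)^{-1}\ge1$. Concavity of $\log\det$ gives $\det N_t\ge1$. So $\nu\prod_{i\le d}\lambda_i=\det(U^\top U)$ never decreases, and at round $T$,
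$$\prod_{i\le d}\lambda_i\ge\kappa^de^{-\Gamma_T/3}.$$
Dividing by (4) with $j=j_0-1$ gives $\lambda_{j_0}\ge(\kappa/\rho)e^{-8\Gamma_T/(3d)}$. This implies (5), because $\Gamma_T\le d/8$.

In the Flow case, consider models $U_0N$, where $N$ fixes $V^\perp$ pointwise and preserves $V\oplus\mathbb R$. Their predictors lie in $V$, and so do the gradients $\nabla\ell_\theta$. This family is therefore preserved by the run. Hence $A_T$ agrees with $A_0$ on $V^\perp$, whose dimension is at least $j_0$. Again (5) follows.

Now put $m=\lfloor k/4\rfloor$. Let $\Pi$ project onto the orthogonal complement of $\beta(U_T)$ and the top $m$ eigenvectors of $K_T$. It removes at most $m+1\le k/2\le d/4$ dimensions. By part (a), $K'=\Pi K_T$ has norm at most $3\rho\kappa$. By (5), at least $d/4$ of its singular values are at least $\kappa/(2\rho)$.

Linear probing only reaches predictors $\hat\beta=\beta(U_T)+K_TX^\top\alpha$ with $\alpha\in\mathbb R^n$. So $\Pi\hat\beta$ lies in the range of $M=K'X^\top$. Let $u=\Pi\theta$. Isotropy gives $\mathbb E\|u\|^2\ge1/2$. As $\|u\|\le1$, we have $\|u\|^2\ge1/4$ with probability at least $1/3$.

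Condition on such a $\theta$, and let $1\le n\le c_0d/\rho^4$ for a small absolute constant $c_0$. Apply (1) to $X$ restricted to the leading right singular vectors of $K'$, and apply Markov's inequality to $\|M^\top u\|^2$. With probability at least $0.9$,
$$\sigma_n(M)\ge\frac{\kappa\sqrt d}{8\rho},\qquad\|M^\top u\|^2\le20n(3\rho\kappa)^2\|u\|^2 .$$
The projection of $u$ onto the range of $M$ then has squared norm at most $\|M^\top u\|^2/\sigma_n(M)^2\le\|u\|^2/2$. So with probability at least $0.3$, every reachable $\hat\beta$ has $\|\hat\beta-\theta\|^2\ge1/8$. $\square$

## C Upper Bound Proofs

### C.1 Training dynamics

For a batch of size $b$, let $z=X^\top y/b$. Then $\mathbb E[z\mid\theta]=\theta$, and Gaussian fourth moments give
$$C:=\mathbb E\,zz^\top=\Big(1+\frac1b\Big)\Sigma+\frac{1+\sigma_\xi^2}{b}I .$$
Its eigenvalues $c_j$ satisfy $\max\{s_j,1/b\}\le c_j\le4$.

**Lemma C.1.** Suppose $\beta(U)=0$ and $P$ commutes with $\Sigma$. Put $H=\eta\Sigma-\eta^2CP$. Each of the three algorithms maps $(A,w)$ to $\big(A(I+\gamma H),\,(1+\gamma\operatorname{tr}H)w\big)$.

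*Proof.* For any $U$, the inner step gives $U'=U(I+S(g))$ with $g=\eta X^\top(y-X\beta)/b$, and
$$\beta(U')=\beta+Pg+(\beta^\top g)g.\tag{6}$$
At $\beta=0$, we have $g=\eta z$ and $\beta(U')=Pg$. Let $g'=\theta-Pg$. Then $\mathbb Eg=\mathbb Eg'=0$, and
$$\mathbb E\,S(g)S(g')=\mathbb E\operatorname{diag}(gg'^\top,\,g^\top g')=\operatorname{diag}(H,\operatorname{tr}H).$$

First-order MAML returns $U+\gamma U\,\mathbb E[(I+S(g))S(g')]$. After averaging over the second batch, local SGD returns $U\,\mathbb E[(I+S(g))(I+\eta S(g'))]$. Both equal the stated update.

By (6), the MAML objective is a polynomial in $(K,q,\beta)$. It is even in $\beta$, because negating $\beta$, $\theta$ and the noise negates (6). So its $\beta$-derivative vanishes at $\beta=0$. There its value is
$$\tfrac12\big(\eta^2\operatorname{tr}(PCP)-2\eta\operatorname{tr}(P\Sigma)+1\big),$$
whose gradient in $P$ is $-H$. By the chain rule, the gradients in $A$ and $w$ are $-2AH$ and $-2(\operatorname{tr}H)w$. $\square$

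From an orthogonal initialization, $\beta$ therefore stays zero, and $K$ stays diagonal in an eigenbasis of $\Sigma$. Let $K_j$ be its entries, and define
$$\pi_j=\frac{s_j}{\eta c_j}\le\frac1\eta,\qquad r_j=K_j+q-\pi_j,\qquad m_j=-\gamma\eta^2c_jr_j,\qquad m=\sum_jm_j .$$
The dynamics become
$$K_j\leftarrow K_j(1+m_j)^2,\qquad q\leftarrow q(1+m)^2 .$$
We track the two quantities
$$\mathcal E=\eta^2\sum_jc_jr_j^2,\qquad\Psi=q+\sum_j\phi_j(K_j),\qquad\phi_j(x)=x-\pi_j-\pi_j\log\frac x{\pi_j}\ge0,$$
where $\phi_j(x)=x$ if $\pi_j=0$.

**Lemma C.2.** Let $D=\Psi_0+1/\eta$. If $8\gamma\eta^2D\operatorname{tr}C\le1$, then $\mathcal E_T\le\Psi_0/(\gamma T)$.

*Proof.* Suppose $\Psi\le\Psi_0$ at the current round. Since $x\le2\phi_j(x)+2\pi_j$, we have $q\le D$, $K_j\le2D$ and $|r_j|\le3D$. Hence $\sum_j|m_j|\le3/8$, and all variables stay positive.

By Cauchy–Schwarz, both $m^2$ and $\sum_jm_j^2$ are at most $\gamma^2\eta^2\mathcal E\operatorname{tr}C\le\gamma\mathcal E/(8D)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
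$$\Psi^+-\Psi\le2\sum_jm_jr_j+qm^2+\sum_j(K_j+2\pi_j)m_j^2\le-2\gamma\mathcal E+\tfrac58\gamma\mathcal E\le-\gamma\mathcal E .$$
This closes the induction and gives $\sum_{t<T}\mathcal E_t\le\Psi_0/\gamma$.

It remains to show that $\mathcal E$ does not increase. The change in $r_j$ is $\delta_j=K_jm_j(2+m_j)+qm(2+m)$. Put $W=\sum_jK_jm_j^2+qm^2$. Then $\sum_jm_j\delta_j\ge\frac{13}8W$, and Cauchy–Schwarz gives $\delta_j^2\le6(K_j+q)W\le18DW$. Therefore
$$\mathcal E^+-\mathcal E=-\frac2\gamma\sum_jm_j\delta_j+\eta^2\sum_jc_j\delta_j^2\le-\frac{13W}{4\gamma}+\frac{9W}{4\gamma}\le0.\qquad\square$$

### C.2 Proof of main results

*Proof of Theorem 5.1.* **Step 1: the learned kernel.** When $\eta\kappa\le1$,
$$\Psi_0\le(d+1)\kappa+\frac k\eta\log\frac1{\eta\kappa}.$$
So the hypothesis of Lemma C.2 holds for $\gamma\le\eta\le1/\mathrm{poly}$.

Let $P_*=C^{-1}\Sigma$. It vanishes on $V^\perp$, and its eigenvalues on $V$ lie in $[s,1]$, where $s=s_k/4$. Since $c_j\ge1/b$,
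$$\|\eta P_T-P_*\|\le\delta:=\sqrt{b\Psi_0/(\gamma T)} .$$
Our choice of $T$ makes $\delta$ smaller than any prescribed inverse polynomial, and in particular $\delta\le1$. As $\pi_d=0$, we also have $\eta q_T\le\delta$. Hence $\|\eta K_T-P_*\|\le2\delta$.

**Step 2: the new sample.** Let $\hat\Sigma=X^\top X/n$, let $\hat\Sigma_V$ be its compression to $V$, and let $\hat\theta$ be the least squares estimate within $V$. If $n$ is a large enough constant multiple of $k/\epsilon$, then with probability at least $0.9$,
$$\hat\Sigma_V\succeq\tfrac12I,\qquad\|\hat\theta-\theta\|\le\sqrt\epsilon/3,\qquad\|\hat\Sigma\|\le50d,\qquad\|y\|^2\le100n .$$
The first bound follows from (1). The others follow from Markov's inequality, using $\hat\theta-\theta=\hat\Sigma_V^{-1}\Pi_VX^\top\xi/n$ and $\mathbb E\|\Pi_VX^\top\xi/n\|^2\le k/n$. We work on this event.

**Step 3: adaptation.** Measure time in units of $\eta$, and stop at $t_0=(2/s)\log(6/\sqrt{s\epsilon})$. Let $z(t)=X^\top(y-X\beta(t))/n$. We have $\beta(0)=0$ and the loss decreases, so $\|z(t)\|\le G:=10\sqrt{50d}$.

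Under fine-tuning, $U(t)=U_TL(t)$ with $\|L(t)-I\|\le e^{\eta Gt}-1$. Also $\eta\|U_T^\top U_T\|\le\eta\|P_T\|\le2$. If $2\eta Gt_0\le1$, then $\eta U^\top U$ changes by at most $8\eta Gt_0$, and $\eta P$ by at most twice that. Under probing, $\dot\beta=\eta K_Tz$. So in both cases
$$\dot\beta=(P_*+E(t))\,z(t),\qquad\|E(t)\|\le\zeta:=2\delta+16\eta Gt_0 .$$

The component $\beta_\perp=\Pi_{V^\perp}\beta$ therefore has norm at most $\zeta Gt_0$. Put $v=\Pi_V\beta-\hat\theta$. The normal equations give $\Pi_Vz=-\hat\Sigma_Vv-\Pi_V\hat\Sigma\beta_\perp$. Hence
$$\dot v=-P_*\hat\Sigma_Vv+f(t),\qquad\|f(t)\|\le\zeta G(1+50dt_0).$$
On $V$, conjugating by $P_*^{1/2}$ shows that $\|\exp(-tP_*\hat\Sigma_V)\|\le s^{-1/2}e^{-st/2}$. Since $\|v(0)\|\le2$, variation of constants yields
$$\|\beta(t_0)-\theta\|\le\frac{\sqrt\epsilon}3+\frac{\sqrt\epsilon}3+2s^{-3/2}\zeta G(1+50dt_0)+\zeta Gt_0 .$$
For inverse polynomial $\delta$ and $\eta$, the last two terms total at most $\sqrt\epsilon/3$. $\square$

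*Proof of Corollary 5.2.* Each sampled update has the form $U_{t+1}=U_t\Phi_t(Z_t)$, where $Z_t=U_t^\top U_t$. Here $\Phi_t$ is an average of $N$ independent, identically distributed matrix polynomials. They have bounded degree and integrable coefficients, and do not depend on $p$. For MAML, this follows from (6) and the chain rule.

By the law of large numbers, $Z_0\to\kappa I$, and the coefficients of each $\Phi_t$ converge to their means. As $T$ is fixed, $Z_T$ converges in probability to the Gram matrix $Z_T^*$ of Theorem 5.1.

For each new task and sample, the predictor at time $t_0$ is a continuous function of $Z_T$. At $Z_T^*$, its squared error is at most $\epsilon$ with probability at least $0.9$. By Fatou's lemma, on some neighborhood of $Z_T^*$ the squared error is at most $2\epsilon$ with probability at least $3/4$. $\square$

## D Proof of Tightness

*Proof of Proposition 7.1.* Suppose inductively that $\beta=0$ and $K=\lambda\Pi_V+\kappa\Pi_{V^\perp}$, where $V=\operatorname{span}(v_1,\dots,v_k)$ and $1\le\lambda\le q$.

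The Flow on $\ell_{\pm v_j}$ follows the curve $U\exp(\pm\varphi S(v_j))$, whose predictor is $\pm(\lambda+q)\sinh\varphi\cosh\varphi\;v_j$. It converges to the point where
$$\sinh\varphi\cosh\varphi=\frac1{\lambda+q}.$$
Write $c=\cosh\varphi$. The drift is $\lambda(c-1)^2+q\sinh^2\varphi\le1/(\lambda+q)\le1$. Averaging over the $2k$ clients keeps $\beta=0$ and gives
$$\lambda^+=\lambda\Big(1+\frac{c-1}k\Big)^2,\qquad q^+=qc^2 .$$
This maintains the inductive hypothesis.

Since $1+(c-1)/k\ge c^{1/k}$, we have $\lambda_T/\kappa\ge(q_T/\kappa)^{1/k}$. Moreover $c^2\le5/4$, so $\sinh^2\varphi\ge1/(5q^2)$, and therefore $(q^+)^2\ge q^2+2/5$. Summing over rounds gives $q_T^2\ge\kappa^2+2T/5$, which proves the claim. $\square$
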